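\documentclass{article}
\usepackage{microtype}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algcompatible}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}

\title{A One-Pair Proof of the Log-linear Algorithm for the\\ All Pairs Squared Hinge Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Area Under the Receiver Operating Characteristic Curve (AUC) is often optimized through the squared hinge loss, summed over all pairs of one positive and one negative example.
Rust and Hocking proved by induction that a sort followed by a simple recursion computes this sum in log-linear time.
Their proof, like earlier derivations of similar algorithms, works out what the running sums contain at each step.
We give a shorter proof which avoids that question.
When the examples carry weights, both the loss and the output of the recursion are bilinear in the positive and negative weights, so it is enough to compare them on a single pair, which takes one line.
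The proof covers all predictions, labels and margins, and every way of breaking ties in the sort.
The same argument verifies the square loss algorithm and the gradient.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A binary classifier with real-valued predictions can be judged by how often it scores a positive example above a negative one.
This frequency, with ties counted as one half, equals the Area Under the Receiver Operating Characteristic Curve (AUC) \citep{bamber1975}, a standard measure when one class is rare.
A count of pairs provides no useful gradient, so in training each pair is charged a convex penalty such as the squared hinge loss.
There can be on the order of $n^2$ pairs among $n$ examples, which makes it expensive to add the penalties one at a time.

The main theorem of \citet[Theorem~2]{rust2023} states that the total is computed exactly by a recursion which passes once over the sorted examples and stores four numbers.
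The loss can therefore be evaluated in $O(n\log n)$ time.
This paper gives a simpler proof of that theorem, for the same recursion.
The idea is to let the label indicators in the recursion take real values.
Its output then becomes a bilinear form, which is determined by what happens when only one positive and one negative example are switched on.

\subsection{Contributions and organization}

Our contribution is the proof of Theorem~\ref{thm:hinge}.
Section~\ref{sec:model} defines the loss and the recursion.
Section~\ref{sec:algorithms} proves correctness for the square loss, the squared hinge loss, and the gradient of the latter; none of the three proofs uses a result from the literature.
Section~\ref{sec:example} works through a small example with a tie, and Section~\ref{sec:discussion} discusses what has been simplified.

\subsection{Related work}
\label{sec:related-work}

\paragraph{Pairwise losses computed by sorting.}
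For the linear hinge loss, \citet{joachims2005,joachims2006} used sorting to count the active partners of each example, meaning those with which it has non-zero loss.
\citet{airola2011} extended this to real-valued labels using a search tree, and proved correctness by identifying the contents of the tree at every iteration.
For the squared hinge loss, a log-linear method based on sorting and sums over active partners was given by \citet{chapelle2010} in the setting of ranking support vector machines, and developed further by \citet{lee2014}.
\citet{rust2023} expressed the computation as a recursion for the coefficients of a quadratic function.
Their proof rewrites the loss using one such function for each prefix of the sorted list, then proceeds by induction, with a case for each label in both the base and the inductive step.

\paragraph{Running sums for kernel smoothing.}
The same computational idea is known in statistics as fast sum updating \citep{fan1994}.
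\citet[Section~2.1]{langrene2019} give a compact derivation for a truncated quadratic kernel, in which the sum is expanded into moments over a window and the moments are updated as the window moves.
\citet[Section~3.2]{hertrich2024} treats the distance kernel by merging source and target points into one sorted list, with zero weights at the targets.
We use the same convention for our weight vectors.

\paragraph{Verification of bilinear algorithms.}
Checking a bilinear identity on basis vectors is a standard technique.
It is, for example, how fast matrix multiplication schemes are verified \citep{brent1970}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|}
\hline
Paper & Summand & Quantities worked out in the argument\\
\hline
\citet{chapelle2010} & Squared hinge & Sums over each set of active partners\\
\citet{airola2011} & Linear hinge & Tree contents at each iteration\\
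\citet{langrene2019} & Truncated quadratic & Moments of each window\\
\citet{rust2023} & Squared hinge & Coefficients and loss of each prefix\\
This paper & Squared hinge & Output for one pair\\
\hline
\end{tabular}
\caption{Correctness arguments for algorithms which evaluate a sum over pairs by sorting.}
\label{tab:related}
\end{table}

\paragraph{Novelty with respect to previous work.}
The simplest earlier argument that we know is the running-sum derivation of \citet{chapelle2010} and \citet{langrene2019} (Table~\ref{tab:related}).
Applied to the recursion of Rust and Hocking, it has three steps:
(i) show that the active partners of each negative example are the positive examples before it in the list, apart from ties, which contribute zero;
(ii) expand the loss over that set into three moments;
(iii) show that the stored coefficients equal those moments, with the tied examples accounted for.
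Our proof replaces these statements about sets of examples by the observation that the recursion is bilinear, after which a single square remains to be checked.
Neither the algorithm nor the use of basis vectors is new; we have not seen the second applied to the first.

\section{Models and Definitions}
\label{sec:model}

We follow the notation of \citet{rust2023}, so $j$ denotes a positive example, $k$ a negative example, and $i$ an example of either class.
We write $I[\cdot]$ for the indicator function, $(t)_+=\max(t,0)$ for the positive part, and $e_i$ for the $i$th standard basis vector of $\mathbb R^n$.
Running times count comparisons and arithmetic operations on real numbers.

\subsection{Supervised binary classification}

The data are predictions $\hat y_1,\dots,\hat y_n\in\mathbb R$, labels $y_1,\dots,y_n\in\{-1,1\}$, and a margin $m\geq 0$.
Let $\mathcal I^+$ and $\mathcal I^-$ be the index sets of the two classes.

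\paragraph{Weighted pairwise loss.}
Let $p,q\in\mathbb R^n$ be weight vectors, where $p$ is zero outside $\mathcal I^+$ and $q$ is zero outside $\mathcal I^-$.
Define
\begin{equation}
\label{eq:loss}
\mathcal L=\sum_{j\in\mathcal I^+}\sum_{k\in\mathcal I^-}p_jq_k\,\ell(\hat y_j-\hat y_k),
\end{equation}
where $\ell(t)=(m-t)^2$ for the square loss and $\ell(t)=(m-t)_+^2$ for the squared hinge loss.
The usual all pairs loss is the case of \emph{unit weights}, $p_i=I[y_i=1]$ and $q_i=I[y_i=-1]$.
The value of $\mathcal L$ does not depend on how the examples are numbered, so we always number them in the order in which the algorithm visits them.

\subsection{Functional loss recursion}

Put $z_i=m-\hat y_i$.
Starting from $a_0=b_0=c_0=L_0=0$, compute for $i=1,\dots,n$
\begin{align}
(a_i,b_i,c_i)&=(a_{i-1},b_{i-1},c_{i-1})+p_i\,(1,\,2z_i,\,z_i^2),\label{eq:coefs}\\
L_i&=L_{i-1}+q_i\,(a_i\hat y_i^2+b_i\hat y_i+c_i).\label{eq:total}
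\end{align}
With unit weights these are exactly the updates of \citet[Section~3.2]{rust2023}.

\section{Algorithms}
\label{sec:algorithms}

The recursion computes either loss, depending on the order of the examples.
In each proof below, the predictions, labels and order are held fixed and only the weights vary; an example of weight zero keeps its place in the list.
Any bilinear function of the weights satisfies
\[
B(p,q)=\sum_{j\in\mathcal I^+}\sum_{k\in\mathcal I^-}p_jq_k\,B(e_j,e_k),
\]
so two such functions are equal if they agree on every pair $(e_j,e_k)$.

\subsection{Square loss (no hinge)}

Number the positive examples first.
With unit weights, the recursion then adds up all of their coefficients and evaluates the resulting quadratic at each negative prediction.
This is the $O(n)$ method of \citet[Theorem~1]{rust2023}.

\begin{theorem}
\label{thm:square}
If $\ell$ is the square loss and every positive example precedes every negative example, then $L_n=\mathcal L$.
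\end{theorem}
\begin{proof}
The coefficients in (\ref{eq:coefs}) are linear in $p$ and independent of $q$, so $L_n$ is bilinear in $(p,q)$, as is $\mathcal L$.
For $(p,q)=(e_j,e_k)$, step $j$ stores $(1,2z_j,z_j^2)$ and the later step $k$ gives $L_n=(\hat y_k+z_j)^2=\ell(\hat y_j-\hat y_k)$.
\end{proof}

\subsection{Squared hinge loss}

Shift the negative predictions by the margin,
\begin{equation}
\label{eq:v}
v_i=\hat y_i+m\,I[y_i=-1],
\end{equation}
so that the squared hinge loss of a pair is $\ell(\hat y_j-\hat y_k)=(v_k-v_j)_+^2$.
Number the examples so that $v_1\leq\dots\leq v_n$, breaking ties in any way.
The main theorem of \citet{rust2023} is the unit weight case of the following statement.

\begin{theorem}
\label{thm:hinge}
If $\ell$ is the squared hinge loss and $v_1\leq\dots\leq v_n$, then $L_n=\mathcal L$.
In particular, unit weights give
$L_n=\sum_{k\in\mathcal I^-}\sum_{j\in\mathcal I^+}\ell(\hat y_j-\hat y_k)$.
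\end{theorem}
\begin{proof}
The coefficients in (\ref{eq:coefs}) are linear in $p$ and independent of $q$, so by (\ref{eq:total}) the output $L_n$ is bilinear in $(p,q)$.
Since $\mathcal L$ is also bilinear, we may take $p=e_j$ and $q=e_k$, with $j\in\mathcal I^+$ and $k\in\mathcal I^-$.
Then only step $j$ changes the coefficients and only step $k$ changes the loss, so
\begin{equation}
\label{eq:one-pair}
L_n=I[j<k]\,(\hat y_k^2+2z_j\hat y_k+z_j^2)=I[j<k]\,(v_k-v_j)^2=(v_k-v_j)_+^2=\mathcal L.
\end{equation}
The second equality uses $\hat y_k+z_j=v_k-v_j$, and the third uses $v_k\geq v_j$ when $j<k$ and $v_k\leq v_j$ otherwise.
\end{proof}

\begin{algorithm}[ht]
\caption{\label{alg:hinge}All pairs squared hinge loss \citep{rust2023}, with weights}
\begin{algorithmic}[1]
\STATE Input: predictions $\hat y$, labels $y$, weights $p,q$, margin $m$.
\STATE Compute $v_1,\dots,v_n$ by (\ref{eq:v}), and renumber the examples in non-decreasing order of $v$.\label{line:sort}
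\STATE $(a,b,c,L)\gets(0,0,0,0)$.
\FOR{$i=1,\dots,n$}
  \STATE $z\gets m-\hat y_i$, and $(a,b,c)\gets(a,b,c)+p_i\,(1,2z,z^2)$.\label{line:coefs}
  \STATE $L\gets L+q_i\,(a\hat y_i^2+b\hat y_i+c)$.\label{line:loss}
\ENDFOR
\STATE Output: $L$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:hinge} gives the pseudo-code.
The sort (line~\ref{line:sort}) takes $O(n\log n)$ time and each iteration (lines~\ref{line:coefs}--\ref{line:loss}) takes constant time.
By Theorem~\ref{thm:hinge}, the loss is therefore computed in $O(n\log n)$ time and $O(n)$ space.

\subsection{Gradient of the squared hinge loss}

\citet{rust2023} obtain the gradient by automatic differentiation.
The one-pair argument also verifies an explicit formula, which remains valid at ties, where an arbitrarily small change in the predictions can change the order.
Starting from $\alpha_{n+1}=\beta_{n+1}=0$, compute for $i=n,\dots,1$
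\begin{align}
(\alpha_i,\beta_i)&=(\alpha_{i+1},\beta_{i+1})+q_i\,(1,v_i),\\
g_i&=q_i\,(2a_i\hat y_i+b_i)+2p_i\,(\alpha_iv_i-\beta_i).\label{eq:grad}
\end{align}
If $a_i$ and $b_i$ are saved during the forward pass, this takes $O(n)$ additional time and space.

\begin{theorem}
\label{thm:grad}
If $\ell$ is the squared hinge loss and $v_1\leq\dots\leq v_n$, then $g_i=\partial\mathcal L/\partial\hat y_i$ for every $i$.
\end{theorem}
\begin{proof}
The values $a_i,b_i$ depend linearly on $p$ alone, and $\alpha_i,\beta_i$ depend linearly on $q$ alone.
So the vector $g$ is bilinear in $(p,q)$, as is the gradient of $\mathcal L$.
For $(p,q)=(e_j,e_k)$, equation (\ref{eq:grad}) gives
\[
g=2\,I[j<k]\,(v_k-v_j)\,(e_k-e_j)=2\,(v_k-v_j)_+\,(e_k-e_j).
\]
This is the gradient of $(v_k-v_j)_+^2$, because $(t)_+^2$ has derivative $2(t)_+$ for every real $t$, including zero.
\end{proof}

\section{Worked Example}
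\label{sec:example}

Since the algorithm is unchanged, we refer to \citet{rust2023} for timings and learning experiments, and give only an illustration that can be checked by hand.
Table~\ref{tab:example} shows the recursion on five examples, with $m=1$ and unit weights.
The three pairs containing example~2 have losses $0,4,9$, and those containing example~3 have losses $0,0,1$.
Their total is $14=L_5$.

Examples 3 and 4 are tied.
If they are visited in the opposite order, then the prediction $\hat y=1$ is evaluated with coefficients $(1,2,1)$ instead of $(2,0,2)$, and again contributes $4$.
The stored coefficients thus depend on how ties are broken, although the output does not.
A proof which identifies the coefficients with sums over active partners has to allow for this, whereas (\ref{eq:one-pair}) concerns only the output.

\begin{table}[ht]
\centering
\begin{tabular}{|c|r|r|r|c|r|r|}
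\hline
$i$ & $y_i$ & $\hat y_i$ & $v_i$ & $(a_i,b_i,c_i)$ & $L_i$ & $g_i$\\
\hline
1 & $-1$ & $-2$ & $-1$ & $(0,0,0)$ & 0 & 0\\
2 & $1$ & $0$ & $0$ & $(1,2,1)$ & 0 & $-10$\\
3 & $1$ & $2$ & $2$ & $(2,0,2)$ & 0 & $-2$\\
4 & $-1$ & $1$ & $2$ & $(2,0,2)$ & 4 & 4\\
5 & $-1$ & $2$ & $3$ & $(2,0,2)$ & 14 & 8\\
\hline
\end{tabular}
\caption{Coefficients, running loss and gradient for five examples with one tie.}
\label{tab:example}
\end{table}

\section{Discussion and conclusions}
\label{sec:discussion}

We have proved the main theorem of \citet{rust2023} in full by checking it on one pair.
The only property used about a general run of the algorithm is bilinearity, which can be read from the form of the updates without knowing what they compute.
The proof needs no sets of active partners, no prefix functions, no induction hypothesis about the partial losses, and no separate treatment of ties.
The theorem is elementary and the running-sum derivation is already short, so the saving over that derivation is smaller than the saving over the original induction.

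The argument also separates the roles of the two parts of the algorithm.
In any order, the recursion charges the square loss to each pair whose positive member comes first.
The order decides which pairs those are: putting the positive examples first gives the square loss, and sorting by $v$ gives the squared hinge loss.
Finally, the weights which shorten the proof also strengthen the statement, since they show that example-specific weights can be used at the same asymptotic cost.

\end{document}
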